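# Latent Structure Is a Phase: Two Sharp Sample Thresholds for Mean-Field ReLU MLPs on Noisy Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU MLPs trained on modular addition with noisy labels can finish training with phase-aligned periodic neurons and almost no validation accuracy. We prove that this can happen at the global optimum, and we determine when. Our model is an infinitely wide ReLU MLP with bounded input weights that minimizes entropy-regularized cross-entropy. We use a specified scaling in which the prime modulus $p$ grows, the sample size $n$ is a power of $p$ strictly between $p^{3/2}$ and $p^{8/5}$, and the noise rate $\alpha\in(0,1)$ is fixed. Periodic neurons with $\phi_{\rm out}\approx\phi_a+\phi_b$ emerge when $(1-\alpha)n$ passes a threshold $n_0$. Validation accuracy jumps from 0 to 1 only at **exactly five times this threshold**. In the upper part of the intervening window, two extraction procedures raise the limiting accuracy from 0 to 1. One of them uses no knowledge of modular arithmetic.

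## 1 Introduction

Networks trained on modular addition often fit their training set long before they generalize, a phenomenon called *grokking* (Power et al., 2022). Those that generalize use periodic features whose phases add (Nanda et al., 2023; Gromov, 2023). It is natural to expect that acquiring these features and generalizing are the same event.

Experiments with label noise suggest otherwise. Doshi et al. (2024) find periodic and memorizing neurons in the same network. Swaroop (2026) trains ReLU MLPs whose final validation accuracy is 0.40%, although their periodic neurons obey the phase-sum relation. Replacing their weights by ideal waves gives 95.8%. Liu and Lu (2026) report a similar recovery by frequency filtering. These results leave open whether the failure reflects incomplete optimization, what conceals the algorithm, and how much more data would expose it.

Existing theory addresses other parts of the picture. Morwani et al. (2024) and He et al. (2026) explain Fourier features for quadratic activations on the full, clean table. Mohamadi et al. (2024) and Gu et al. (2026) prove generalization guarantees for small-norm networks on clean samples. Closest to our work, Rubin et al. (2024) model grokking as a first-order transition of the Langevin equilibrium, after which periodic and unstructured neurons coexist. We take this picture from them. Their modular addition analysis is a saddle-point calculation for quadratic activations and square loss on the full table, so it does not compare the onset of structure with accuracy on unseen pairs.

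**Contribution.** We solve an equilibrium model with ReLU activations, cross-entropy, a random training set, and label noise. In the scaling of Section 2, we obtain the sharp threshold for structured neurons, prove their phase-sum relation, and compute the leading term of the validation margin. The thresholds for structure and generalization differ by a factor of five. Between them, the correct answer loses to classes that occur as corrupted labels for both $a$ and $b$. To our knowledge, this is the first proof that two distinct sharp thresholds govern feature formation and generalization on this task.

## 2 Method

Let $p$ be prime. We draw $n$ independent uniform pairs $x_i=(a_i,b_i)\in\mathbb Z_p^2$. The label $y_i$ equals $a_i+b_i$ with probability $1-\alpha$ and is otherwise uniform on the other classes.

A neuron has input weights $u,v\in[-1,1]^p$, output weights $w\in\mathbb R^p$, and activation $h(a,b)=\mathrm{ReLU}(u_a+v_b)$. An infinitely wide network is a probability law $\mu$ on neurons, with logits
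$$f_c(a,b)=R\,\mathbb E_\mu[w_c\,h(a,b)].$$
Let $\pi$ be uniform on $[-1,1]^{2p}$ and let $\Pi=\pi\otimes\mathcal N(0,I_p)$. The *trained network* is the unique minimizer of
$$J(\mu)=\sum_{i=1}^n-\log\mathrm{softmax}(f(x_i))_{y_i}+\frac{R^2}{\kappa}\,\mathrm{KL}(\mu\|\Pi).\tag{1}$$
This is the free energy of mean-field noisy gradient descent (Mei et al., 2018; Nitanda et al., 2022), with weight decay on $w$ and with $u,v$ reflected at $\pm1$. Both layers are trained, and the learner is not told the group structure.

**The threshold.** A *profile* assigns to each $x\in\mathbb T=\mathbb R/\mathbb Z$ the laws of two variables $U_x,V_x\in[-1,1]$, with the $U$'s independent of the $V$'s. Let $\mathcal I$ be the sum of their relative entropies with respect to the uniform law, integrated over $x$. Let $\mathfrak m$ be the function $z\mapsto\int\mathbb E\,\mathrm{ReLU}(U_x+V_{z-x})\,dx$ minus its mean. Define
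$$\theta_*^2=\inf_{\mathfrak m\ne0}\frac{2\mathcal I}{\|\mathfrak m\|_{L^2}^2},\qquad n_0=\frac{2\theta_*Rp}{9\log p}.$$
The absolute constant $\theta_*$ is positive and finite (Appendix A.1).

**Scaling.** All theorems assume the following. Fix $\alpha\in(0,1)$, $d\in(\frac12,\frac35)$ and $\kappa_0>\frac92$. Let $p\to\infty$ with
$$R=p^{d+o(1)},\qquad\kappa=\kappa_0\log p,\qquad\frac{(1-\alpha)n}{n_0}\to\tau\in(0,\infty)\setminus\{1\}.\tag{2}$$
Put $r=\max(0,1-1/\tau)$. Statements hold with probability tending to one over the training set. Validation accuracy is measured against the true sum on unseen pairs, which form a $1-o(1)$ fraction of the table.

## 3 Results

Write $\hat g(k)=\frac1p\sum_ag_ae^{2\pi\mathrm ika/p}$. The *amplitude* of a neuron is $\max_{k\ne0}|\hat u(k)|$. Its phases $\phi_a,\phi_b,\phi_{\rm out}$ are the arguments of $\hat u,\hat v,\hat w$ at a maximizing $k$. We call a neuron *structured* if its amplitude exceeds an absolute constant $s_0>0$, fixed in Appendix A.1.

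**Theorem 1 (structure appears at $\tau=1$).** *Assume (2) and fix $\delta\in(0,s_0)$.*

1. *Neurons with amplitude in $[\delta,s_0]$ have mass $o(p/n_0)$.*
2. *If $\tau<1$, structured neurons have mass $o(p/n_0)$. If $\tau>1$, their mass is within absolute constant factors of $rp/n_0$.*
3. *If $\tau>1$, then in all but an $o(1)$ fraction of structured neurons, $u,v,w$ have the same dominant nonzero frequency and $|\phi_{\rm out}-\phi_a-\phi_b|\le\delta$ modulo $2\pi$.*

Mass of order $p/n_0$ is the relevant scale, because it contributes logits of order $\log p$.

**Theorem 2 (generalization begins at $\tau=5$).** *Assume (2). Training accuracy on the given labels, including the corrupted ones, tends to 1. On a $1-o(1)$ fraction of unseen pairs,*
$$f_{a+b}(a,b)-\max_{c\ne a+b}f_c(a,b)=\left(r-\tfrac45+o(1)\right)\log p.$$
*Hence validation accuracy tends to 0 if $\tau<5$ and to 1 if $\tau>5$.*

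### 3.1 Noise

Suppose $n/n_0\to\tau_0>5$. Increasing the noise then takes the trained network through three phases.

| Noise level | Training accuracy | Mass of structured neurons | Validation accuracy |
|---|---|---|---|
| $0<\alpha<1-5/\tau_0$ | $\to1$ | $\Theta(p/n_0)$ | $\to1$ |
| $1-5/\tau_0<\alpha<1-1/\tau_0$ | $\to1$ | $\Theta(p/n_0)$ | $\to0$ |
| $1-1/\tau_0<\alpha<1$ | $\to1$ | $o(p/n_0)$ | $\to0$ |

The middle row matches the qualitative behavior of the noisy final checkpoints in Swaroop (2026). Here it occurs at the unique global optimum, so further optimization cannot remove it.

## 4 Idealized Model

### 4.1 Theoretical Analysis

We first explain the constants informally. Full proofs are in the appendices.

Under $\pi$, the activation has the orthogonal decomposition
$$h(a,b)=\tfrac13+\psi(u_a)+\psi(v_b)+\chi(u_a,v_b),\qquad\psi(u)=\tfrac14(1+u)^2-\tfrac13,\tag{3}$$
where $\chi$ has mean zero in each argument. Direct integration gives
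$$k_1=\mathbb E\psi^2=\tfrac4{45},\qquad k_2=\mathbb E\chi^2=\tfrac2{45},\qquad K=2k_1+k_2=\tfrac29.$$

The idealized network has two populations. The first has random input weights and memorizes. When it raises a logit at $(a,b)$ by one unit, it also raises that class by $k_1/K=2/5$ throughout row $a$ and column $b$. The second population is periodic and adds $r\log p$ to the true class everywhere.

Periodic neurons have an entropy cost linear in $r$. They leave a memorization cost proportional to $(1-\alpha)n(1-r)^2$ on the clean samples. Balancing these costs gives $r=\max(0,1-1/\tau)$.

Corrupted labels receive no help from the rule and must be memorized to height $\log p$. Since $n\gg p^{3/2}$, almost every unseen pair has a class that is a corrupted label in both its row and its column. That class has logit $\frac45\log p$. The factor five therefore arises because four fifths of the variance of $\mathrm{ReLU}(u+v)$ is additive.

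The proof constructs a dual certificate showing that this network is nearly optimal, with a polynomially small relative error. That precision is needed to control the largest of $p$ logits. A rearrangement argument identifies the periodic neurons.

### 4.2 Extraction

*Blind extraction* predicts the largest logit among the classes that never occur as a training label with first input $a$. It does not use the group structure.

*Fourier extraction* is a variant of the Sq→Cos procedure of Swaroop (2026). It keeps the structured neurons and replaces their input and output weights by unit square and cosine waves with the extracted frequency and phases. It then averages each neuron over the shifts $(\phi_a+s,\phi_b+t,\phi_{\rm out}+s+t)$, which preserve any error in the phase-sum relation.

**Theorem 3.** *Assume (2) and $\tau>2/(1-d)$. Then blind extraction has validation accuracy tending to 1, and Fourier extraction is correct on all $p^2$ pairs.*

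Since $2/(1-d)<5$, both procedures succeed on networks whose own validation accuracy tends to 0.

## 5 Discussion

Our results make precise one sense in which latent structure precedes grokking. The variational problem that determines the structured neurons is the same for every $\tau>1$. More clean data increases their contribution to the logits, and accuracy jumps when it exceeds the side effects of memorization. Blind extraction shows that the latent algorithm belongs to the network and is not supplied by a Fourier probe.

**Limitations.** We study an infinite-width equilibrium without biases, as a function of data and noise. We do not analyze training time or AdamW, and we do not claim that the factor five holds at $p=97$ or outside (2). Our structured neurons fluctuate around symmetric, single-peaked waves; we do not show that these waves are square. We do not determine whether extraction succeeds for $1<\tau\le2/(1-d)$.

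## 6 Conclusion

In the mean-field scaling (2), a ReLU MLP on noisy modular addition acquires phase-aligned periodic neurons with one fifth of the data it needs to generalize. Between these thresholds, the optimal network contains the rule, but memorized corrupted labels determine its predictions.

## Appendix A: Theoretical Proofs

### A.1 Framework and Definitions

**Setup.** Put
$$L=\log p,\qquad D=n/p,\qquad\varepsilon=\sqrt{D/p},\qquad\beta=Dp^{-7/10}.$$
The notation $\tilde O$ hides factors $p^{o(1)}$. The positive constants $C,\eta$ may change between occurrences. Vector norms are Euclidean unless marked. By (2),
$$R\asymp DL,\qquad R^2/\varepsilon=\tilde O(\varepsilon n),\qquad\beta^2\le\varepsilon,\qquad D^{-1/2}\le\varepsilon p^{-\eta}.$$
For a tensor $T$ on $\mathbb Z_p^3$, write $(T^\top h)_c=\sum_{a,b}T(a,b,c)h(a,b)$. Its cut norm $\|T\|_\square$ is its largest absolute sum over a product of three sets. We have
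$$h(a,b)=\int_{-1}^1\mathbf 1[u_a>t]\,\mathbf 1[v_b>-t]\,dt,\qquad\text{so}\qquad\|T^\top h\|_1\le4\|T\|_\square.\tag{4}$$

**Standard tools.** Besides the Hoeffding and scalar and matrix Bernstein inequalities, we use the following.

- **Entropy.** For any laws $\nu,\nu'$, $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^g$. For an event $E$, we have $\nu(E)\le(\mathrm{KL}(\nu\|\nu')+1)/\log(1/\nu'(E))$. The conditional law satisfies $\nu(E)\mathrm{KL}(\nu_E\|\nu')\le\mathrm{KL}(\nu\|\nu')+1$.
- **Transport.** The law $\pi$ is a Lipschitz image of a Gaussian. Thus $s$-Lipschitz functions are $O(s)$-sub-Gaussian under $\pi$, and any $\nu$ can be coupled to $\pi$ with mean squared distance $O(\mathrm{KL}(\nu\|\pi))$ (Talagrand, 1996).
- **Convex concentration.** A convex $s$-Lipschitz function of independent bits exceeds its median by $x$ with probability at most $4e^{-x^2/4s^2}$ (Talagrand, 1995).
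- **Decoupling.** For i.i.d. $z_i$, the expected norm of $\sum_{i,j,l\text{ distinct}}T(z_i,z_j,z_l)$ is at most $C$ times that of $\sum_{i,j,l\text{ distinct}}T(z_i,z'_j,z''_l)$, where $z',z''$ are independent copies of the sample (de la Peña, 1992).
- **PAC-Bayes.** Given $n'$ i.i.d. samples, an independent prior, and a loss in $[0,1]$, with probability $1-O(1/n')$ every posterior has expected risk at most its expected empirical risk plus $O(\sqrt{(\mathrm{KL}+\log n')/n'})$ (McAllester, 2003).

**Periodic neurons.** Define
$$m_c(u,v)=\frac1p\sum_ah(a,c-a)-\frac1{p^2}\sum_{a,b}h(a,b).$$

**Lemma 1.** *There are absolute constants $C_0$ and $\eta_0\in(0,1]$ such that $\pi(\|m\|>C_0+x)\le e^{-\eta_0x\sqrt p}$ for all $x\ge0$ and large $p$.*

*Proof.* Fix $t$. Let $U=\mathbf 1[u>t]$, and let $V$ be $\mathbf 1[v>-t]$ minus its average. Hoeffding's inequality gives $\max_k|\hat V(k)|\le s$ except with probability $4pe^{-\eta ps^2}$.

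For such $V$, the norm of the normalized convolution $U*V$ is convex and $s$-Lipschitz in $U$, with second moment at most 1. Convex concentration with $s^2=x/\sqrt p$ gives $\pi(\|U*V\|>2+x)\le Cpe^{-\eta x\sqrt p}$.

Replacing (4) by a Riemann sum of mesh $1/p$ changes $m$ by $O(p^{-1/2})$. Take a union bound over the grid, and enlarge $C_0$ to absorb the polynomial prefactor. ∎

For a profile, put $F_t(x)=\Pr(U_x>t)$ and $F'_t(x)=\Pr(V_x>t)$. Then $\mathfrak m$ is $\int F_t*F'_{-t}\,dt$ with both factors centered. The Pinsker and Cauchy–Schwarz inequalities give $\|\mathfrak m\|\le\mathcal I/2$. Since also $\|\mathfrak m\|\le1$, we have $2\le\theta_*<\infty$.

Set $s_0=\eta_0/(10(\theta_*+1)^2)$. Let $\mathcal S=\{\|m\|\ge s_0\sqrt p\}$, with complement $\mathcal B$. Define $\theta_p>0$ by requiring that
$$d\nu_p=\mathbf 1_{\mathcal S}\,e^{\theta_p^2\|m\|^2/2}\,d\pi$$
be a probability law.

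**Lemma 2.** *We have $\theta_p\to\theta_*$. There is an absolute $\eta_1>0$ such that, for every fixed $\delta>0$, outside a set of $\nu_p$-probability $e^{-\Omega(p)}$ some $k\ne0$ satisfies:*

1. *$|\hat u(k)|>s_0$, and $|\hat g(k)|\ge|\hat g(j)|+\eta_1$ for $g\in\{u,v,m\}$ and $j\notin\{0,\pm k\}$;*
2. *$|\arg\hat m(k)-\arg\hat u(k)-\arg\hat v(k)|\le\delta$ modulo $2\pi$;*
3. *$\|m_{\cdot+s}-m\|/\sqrt p\le C|1-e^{2\pi\mathrm iks/p}|+\delta$ for every $s$.*

The proof, which does not involve the training set, is in Appendix B.1.

### A.2 The Idealized Network

Each sample leaves *marks* at its input pair. A clean sample leaves a type 1 mark of class $y_i$. A corrupted sample leaves a type 2 mark of class $y_i$ and a type 3 mark of class $a_i+b_i$. The types occur at rates $\alpha_1=1-\alpha$ and $\alpha_2=\alpha_3=\alpha$. A mark of class $c$ at $(a,b)$ lies in the *row cell* $(a,c)$ and the *column cell* $(b,c)$.

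We need deterministic parameters $\lambda_t,A_t,\rho,\theta,M$. Abbreviate
$$\ell_t=k_2\lambda_t+2A_t,\qquad g^{\rm cl}=\lambda_1,\qquad g^{\rm co}=\lambda_2+\lambda_3,\qquad\bar g=\sum_t\alpha_t\lambda_t.$$
We require
$$e^{\rho+\ell_1}=pM^2\frac{\kappa-\lambda_1}{g^{\rm cl}},\qquad e^{\ell_2}=pM^2\frac{\kappa-\lambda_2}{g^{\rm co}},\qquad\lambda_3=-\frac{g^{\rm co}e^{\rho+\ell_3}}{pM^2},\tag{5}$$
$$A_t=k_1\Big(\lambda_t-\frac{\bar gDe^{A_t}}{pM}\Big),\qquad M=1+\frac Dp\sum_t\alpha_t(e^{A_t}-1),\qquad\theta R=D(\alpha_1\lambda_1+\alpha_3\lambda_3).\tag{6}$$

**Lemma 3.** *There is a solution with $\theta=\theta_p-\varepsilon$ if $\tau>1$, and with $\rho=0$ and $0<\theta\le\theta_p-\varepsilon$ if $\tau<1$. It satisfies*
$$K\lambda_1=(1-r+o(1))L,\quad K\lambda_2=L+O(1),\quad\rho=(r+o(1))L,$$
*and $\lambda_3$, $M-1$ and $A_t-k_1\lambda_t$ are $O(p^{-\eta})$.*

*Proof.* Fix the three numbers $A_t-k_1\lambda_t$, together with $\lambda_3$ and $\log M$, in $[-1,1]$. By monotonicity, the second equation of (5) determines $\lambda_2$ continuously. Since $\kappa_0>1/K$, it gives $\lambda_2=L/K+O(1)$.

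If $\tau>1$, the last equation of (6) determines $\lambda_1=(1+o(1))L/(K\tau)$, and the first equation of (5) determines $\rho$. If $\tau<1$, that first equation determines $\lambda_1=L/K+O(1)$, and (6) gives $\theta\to\tau\theta_*$.

The remaining five equations return new values of the five fixed numbers. These are $\tilde O(p^{d-3/5}+p^{r-1})$. Brouwer's theorem gives a fixed point. ∎

In particular, $e^{A_2}\asymp p^{2/5}$ and $e^{A_t}=O(p^{2/5})$ for all $t$. Define
$$G(a,c)=1+\sum_{\text{marks in row cell }(a,c)}(e^{A_t}-1),$$
where $t$ is the type of the mark. Define $G'(b,c)$ from column cells in the same way. Let $G_i,G'_i$ omit the marks of sample $i$. Let $N(a,c)$ count the marks in a row cell. Put $g_i=g^{\rm cl}$ for clean samples and $g_i=g^{\rm co}$ for corrupted ones.

**Lemma 4.** *With probability $1-o(1)$, the following hold uniformly, also with rows and columns exchanged.*

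1. *Each row and each class has $\alpha_tD+\tilde O(\sqrt D)$ marks of type $t$. Each cell has $O(1)$ marks, and $\|N-\mathbb EN\|_{\rm op}=\tilde O(\sqrt D)$.*
2. *The numbers $G_i(a_i,c)G'_i(b_i,c)$, $c\in\mathbb Z_p$, have sum $pM^2(1+\tilde O(\beta))$ and sum of squares $\tilde O(p^2\beta^2)$.*
3. *$\sum_{i:a_i=a}g_iG'_i(b_i,c)=\bar gDM(1+\tilde O(p^{-1/10}))$.*

*Proof.* Part 1 follows from the Bernstein inequalities and $p^2(2D/p)^{10}\to0$.

For the other parts, condition on the samples in the relevant row. The remaining samples are independent and uniform outside that row. Excluding the row, and accounting for repeated pairs within it, changes the sums and their means by $\tilde O(p^{4/5})$ in part 2 and $\tilde O(p^{2/5})$ in part 3.

In part 2, the column has $O(D)$ marks. Of these, $\tilde O(D^2/p)$ fall in classes already marked in the row and contribute $O(p^{4/5})$ each. The others contribute $O(p^{2/5})$ each. This bounds the squares, and Bernstein's inequality gives deviation $\tilde O(p^{4/5}D/\sqrt p)=\tilde O(p\beta)$.

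In part 3, $\sum_{i:a_i=a}g_i=\bar gD+\tilde O(\sqrt D)$. In expectation $O(D^2/p)$ other samples contribute, each by $\tilde O(p^{2/5})$. The deviation is therefore $\tilde O(Dp^{-1/10})$. ∎

**Construction.** Define
$$X^0_c=\sum_{\text{marks }j\text{ of class }c}\lambda_t\chi(u_{a_j},v_{b_j})+\frac1{k_1}\sum_a\psi(u_a)\log G(a,c)+\frac1{k_1}\sum_b\psi(v_b)\log G'(b,c).$$
Then $\mathbb E_\pi\|X^0\|^2=\tilde O(n)$. Define $q_0=O(L/R)$ by $Rq_0\theta_p\mathbb E_{\nu_p}\|m\|^2=\rho(p-1)$. The law $\mu^0$ is the following mixture:

- With probability $1-q_0$, draw $(u,v)\sim\pi$ and $w\sim\mathcal N(X^0/((1-q_0)R),I)$.
- With probability $q_0$, draw $(u,v)\sim\nu_p$ and $w\sim\mathcal N(\theta_pm,I)$.

The second component is invariant under $(a,b,c)\mapsto(ja+s,jb+s',jc+s+s')$ for $j\ne0$. These maps have two orbits, and $\sum_cm_c=0$, so its output is $\rho(\mathbf 1[c=a+b]-1/p)$. Up to an additive constant, (3) gives the logits
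$$f^0_c(a,b)=\rho\mathbf 1[c=a+b]+\log G(a,c)+\log G'(b,c)+k_2\sum_{\text{marks of class }c\text{ at }(a,b)}\lambda_t.\tag{7}$$

We also use a version of $X^0$ that is additive over marks:
$$\bar X_c=\sum_{j\text{ of class }c}\xi_j,\qquad\xi_j=\lambda_t\chi(u_{a_j},v_{b_j})+\frac{A_t}{k_1}\big(\psi(u_{a_j})+\psi(v_{b_j})\big).$$
Only $\tilde O(D^2)$ cells contain several marks, so $\mathbb E_\pi\|\bar X-X^0\|^2=\tilde O(D^2)$. Moreover,
$$\mathbb E_\pi[h(a,b)\xi_j]=k_2\lambda_t\mathbf 1[(a,b)=(a_j,b_j)]+A_t(\mathbf 1[a=a_j]+\mathbf 1[b=b_j]).\tag{8}$$

### A.3 A Dual Certificate

Form the $n\times p$ matrix
$$\hat\Lambda_i(c)=\sum_{\text{marks of }i\text{ of class }c}\lambda_t-\frac{g_iG_i(a_i,c)G'_i(b_i,c)}{pM^2}.$$
Center it over $c$ and then over $i$, and call the result $\Lambda$. We identify such a matrix with the tensor obtained by adding its $i$th row at position $x_i$. With $e_c$ the standard basis vectors, put
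$$P_i=e_{y_i}-\Lambda_i/\kappa,\qquad X=\Lambda^\top h,\qquad\Lambda^*=\frac{\theta R}p\Big(\mathbf 1[c=a+b]-\frac1p\Big),\qquad\Delta=\Lambda-\Lambda^*.$$

**Lemma 5.** *With probability $1-o(1)$:*

1. *$\|\Delta\|_\square\le\varepsilon np^{-\eta}$. Also $\sum_b|\Delta(a,b,c)|=\tilde O(N(a,c)+D/p)$, and likewise for columns and for $\Lambda$.*
2. *$\Lambda-\hat\Lambda$ has entries $o(1/p)$. Each $P_i$ is a probability vector with entries at least $\eta/p$.*
3. *$\sum_i\mathrm{KL}(P_i\|\mathrm{softmax}f^0(x_i))=\tilde O(\varepsilon n)$.*
4. *$\mathbb E_\pi\|X-X^0\|^2=\tilde O(\varepsilon n)$.*

*Proof.* **Cut norm.** Write $G_i$ as the average over $j\ne i$ of $1+(n-1)\gamma_j$, where $\gamma_j$ is the contribution of sample $j$ to $G$. Expand $G'_i$ similarly with index $l$. The terms with $j=l$ contribute expected $\ell_1$ norm $\tilde O(nDp^{-6/5})$ to $\hat\Lambda$. Apart from errors of this size, $\hat\Lambda-\Lambda^*$ is a sum over distinct $i,j,l$. By decoupling, we may therefore build $G$ and $G'$ from independent copies of the sample.

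Conditional on these copies, we have $n$ independent tensors, each with mean squared $\ell_1$ norm $\tilde O(1)$ after averaging over the copies. Symmetrization and a union bound over $2^{3p}$ boxes bound the expected deviation from the conditional mean by $\tilde O(\sqrt{np})$.

By (6), the conditional mean minus $\Lambda^*$ is
$$\frac{D\bar g}{p^2}\Big(1-\frac{G(a,c)G'(b,c)}{M^2}\Big),$$
up to a tensor of $\ell_1$ norm $\tilde O(D)$. The entries of $G$ and $G'$ have mean $M$. Matrix Bernstein bounds the centered matrices by $s=\tilde O(p^{2/5}\sqrt D)$ in root mean square operator norm. Expanding around $M$ bounds the expected cut norm by
$$\tilde O(D/p^2)(p^2s+ps^2)=\tilde O(\varepsilon np^{-1/10}).$$
Markov's inequality gives $\|\hat\Lambda-\Lambda^*\|_\square\le\varepsilon np^{-\eta}$. The sums of $\Lambda^*$ over $c$ and over $(a,b)$ vanish, so each centering at most doubles this bound.

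**Marginals.** Lemma 4 gives
$$\sum_{i:a_i=a}\frac{g_iG_i(a,c)G'_i(b_i,c)}{pM^2}=\frac{\bar gD}{pM}G(a,c)\big(1+\tilde O(p^{-1/10})\big)+\tilde O(p^{-1/5})N(a,c).\tag{9}$$
Summing over $a$ shows that $\sum_i\hat\Lambda_i(c)=\tilde O(Dp^{-1/10})$. Lemma 4(2) gives $\sum_c\hat\Lambda_i(c)=\tilde O(\beta)$. Centering thus changes entries by $o(1/p)$. Since $g_i$, $\kappa-\lambda_1$ and $\kappa-\lambda_2$ are of order $\kappa$, and $\lambda_3<0$, part 2 follows. Equation (9) also completes part 1.

**Loss.** Call a sample *regular* if each of its marks is alone in both of its cells. There are $\tilde O(D^2)$ other samples, each contributing $O(L)$ in part 3.

For regular $i$, put $\hat Q_i=g_ie^{f^0(x_i)}/(\kappa pM^2)$. Its entries are at least $\eta/p$. By (5) and (7), it equals $e_{y_i}-\hat\Lambda_i/\kappa$ except for errors $O(1/p)$ in at most two classes. The required divergence is at most $\sum_c(P_i(c)-\hat Q_i(c))^2/\hat Q_i(c)$. Summing over $i$ gives at most
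$$C\Big(D+\sum_i\Big(\sum_c\hat\Lambda_i(c)\Big)^2+\frac pn\sum_c\Big(\sum_i\hat\Lambda_i(c)\Big)^2\Big).$$
The middle term is $\tilde O(n\beta^2)$. The class sums have magnitude at most $D$ and total magnitude at most $2\varepsilon n$, by the cut bound. This proves part 3.

**Weights.** Expand $X-X^0$ using (3). Its constant term vanishes by centering. By (6) and (9), the coefficient of $\psi(u_a)$ in class $c$ is $\tilde O(D/p)$ for an empty cell, $\tilde O(\beta)$ for a cell with one mark, and $\tilde O(1)$ otherwise. Columns are the same. The squared coefficients of $\chi$ sum to $\tilde O(n\beta^2)$ by Lemma 4(2). Orthogonality gives the bound $\tilde O(D^2+n\beta^2)=\tilde O(\varepsilon n)$. ∎

### A.4 The Partition Function

Put $z=\Delta^\top h/R$, so that $X/R=\theta m+z$. Define $H=\frac12\|\theta m+z\|^2$ and $Z=\mathbb E_\pi e^H\ge1$. By (4) and Lemma 5, uniformly in $(u,v)$,
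$$\|z\|_\infty=\tilde O(1),\qquad\|z\|_1+\|z\|^2=o(\varepsilon p).\tag{10}$$

**Lemma 6.** *On $\mathcal S$ we have $H\le\theta_p^2\|m\|^2/2$. Moreover,*
$$\log\mathbb E_\pi[\mathbf 1_{\mathcal B}e^{2H}]\le2\mathbb E_\pi H+\tilde O(1/\varepsilon),\qquad\mathbb E_\pi H\le\log Z\le\mathbb E_\pi H+\tilde O(1/\varepsilon).$$

*Proof.* The first claim follows from (10), $\|m\|_\infty\le2$ and $\theta\le\theta_p-\varepsilon$.

We next show that $z$ is $\tilde O(\sqrt\varepsilon)$-Lipschitz. Consider a box whose first and third sides have sizes with product $s$. Lemmas 4(1) and 5(1) bound the sum of $\Delta$ over it by
$$\tilde O\big(\min\{\varepsilon n,\ sD/p+\sqrt{sD}\}\big)=\tilde O(D\sqrt{\varepsilon s}).$$
Decomposing vectors into level sets loses only logarithmic factors. Hence
$$\Big|\sum_{a,b,c}\Delta(a,b,c)\,\omega_a\omega'_b\omega''_c\Big|\le\tilde O(D\sqrt\varepsilon)\,\|\omega\|\,\|\omega'\|_\infty\|\omega''\|.$$
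The derivative of $Rz$ in $u$ has this form with $\omega'_b$ replaced by $\mathbf 1[u_a>-v_b]$. Rank the numbers $u_a,-v_b$, and group pairs by the first binary digit where their ranks differ. This splits the indicator into $O(L)$ layers, each a union of rectangles with disjoint row sets and disjoint column sets. Assigning a random sign to each rectangle writes a layer as an average of rank-one matrices with factors bounded by 1. The displayed bound therefore applies to each layer. The derivative in $v$ is symmetric.

Now put $x=(\|m\|-C_0)_+$. On $\mathcal B$, the choice of $s_0$ and $\|z\|=o(\sqrt p)$ give
$$2H\le\|z\|^2+C\|z\|+C+\tfrac14\eta_0\sqrt p\,x.$$
Lemma 1 gives $\mathbb E_\pi e^{\eta_0\sqrt p\,x/2}\le2$ and $\mathbb E_\pi\|m\|^2=O(1)$. Since $\mathbb E_\pi H=\tilde O(\varepsilon^{-2})$, the mean $\bar z=\mathbb E_\pi\|z\|$ satisfies $\bar z^2\le2\mathbb E_\pi H+\tilde O(1/\varepsilon)$. By Cauchy–Schwarz and sub-Gaussian concentration,
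$$\log\mathbb E_\pi[\mathbf 1_{\mathcal B}e^{2H}]\le\bar z^2+C\bar z+C+\tilde O(\varepsilon)\bar z^2\le2\mathbb E_\pi H+\tilde O(1/\varepsilon).$$
Finally, $\mathcal S$ contributes at most 1 to $Z$. Cauchy–Schwarz gives the upper bound on $\log Z$, and Jensen's inequality gives the lower bound. ∎

### A.5 The Trained Network

Let $\mu_\Lambda$ have density $e^{\langle w,X\rangle/R}/Z$ with respect to $\Pi$. Its input marginal is $d\nu_\Lambda=e^Hd\pi/Z$. For any $\mu$, write $Q_i=\mathrm{softmax}f(x_i)$. Expanding the divergences gives the usual duality identity (cf. Nitanda et al., 2022):
$$\kappa J(\mu)=\text{constant}+\kappa\sum_i\mathrm{KL}(P_i\|Q_i)+R^2\,\mathrm{KL}(\mu\|\mu_\Lambda).\tag{11}$$

This identity holds for arbitrary probability vectors $P_i$, with $\Lambda_i=\kappa(e_{y_i}-P_i)$. Brouwer's theorem provides a choice for which $P_i$ equals the prediction of $\mu_\Lambda$ for every $i$. The corresponding law is therefore the unique minimizer of $J$.

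From now on $\mu$ denotes this minimizer, $\nu$ its input marginal, and $P_i,\Lambda$ again the certificate of A.3. Under $\mu$, the conditional law of $w$ is $\mathcal N(W,I)$, where
$$W=\frac\kappa R\sum_i(e_{y_i}-Q_i)h(x_i).\tag{12}$$
In particular $\sum_cW_c=0$ and $\sum_cf_c=0$. Put $q=\nu(\mathcal S)$ and $\epsilon_i=\mathrm{KL}(P_i\|Q_i)$.

**Lemma 7.** *We have $\sum_i\epsilon_i=\tilde O(\varepsilon n)$ and $q=\tilde O(1/D)$. Each of*
$$\mathrm{KL}(\nu\|\nu_\Lambda),\qquad\mathbb E_\nu\|W-X/R\|^2,\qquad\mathrm{KL}(\nu_{\mathcal B}\|\pi),\qquad\mathbb E_{\nu_{\mathcal B}}\|W-\bar X/R\|^2$$
*is $\tilde O(1/\varepsilon)$.*

*Proof.* Convexity of relative entropy and (10) give
$$R^2\mathrm{KL}(\mu^0\|\Pi)\le\frac{\mathbb E_\pi\|X^0\|^2}{2(1-q_0)}+R\theta_p\rho(p-1),$$
$$\langle\Lambda,f^0\rangle=\mathbb E_\pi\langle X,X^0\rangle+R\theta\rho(p-1)+\tilde O(\varepsilon n).$$
Subtract the second line from the first and add $R^2\log Z$. Since $\rho(\theta_p-\theta)=\rho\varepsilon$, Lemmas 5 and 6 yield
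$$R^2\mathrm{KL}(\mu^0\|\mu_\Lambda)\le\tfrac12\mathbb E_\pi\|X-X^0\|^2+\tilde O(\varepsilon n)=\tilde O(\varepsilon n).$$
With Lemma 5(3), the nonconstant part of (11) is $\tilde O(\varepsilon n)$ at $\mu^0$, and hence at $\mu$. This bounds $\sum_i\epsilon_i$. The chain rule for relative entropy bounds the first two displayed quantities.

Since $J(\mu)\le J(\Pi)=nL$, we have $\mathrm{KL}(\mu\|\Pi)=\tilde O(p/D)$. Lemma 1 gives $\pi(\mathcal S)\le e^{-\eta p}$, so $q=\tilde O(1/D)$.

Next, the entropy inequality gives
$$\mathrm{KL}(\nu_{\mathcal B}\|\pi)=\mathrm{KL}(\nu_{\mathcal B}\|\nu_\Lambda)+\mathbb E_{\nu_{\mathcal B}}H-\log Z\le\tilde O(1/\varepsilon)+\tfrac12\mathrm{KL}(\nu_{\mathcal B}\|\pi)+\tfrac12\log\mathbb E_\pi[\mathbf 1_{\mathcal B}e^{2H}]-\log Z.$$
Lemma 6 now bounds the third quantity.

Fix a coupling of $(u,v)\sim\nu_{\mathcal B}$ and $(u',v')\sim\pi$ with mean squared distance $\tilde O(1/\varepsilon)$. Every $\tilde O(D)$-Lipschitz vector function $Y$ satisfies
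$$\mathbb E\|Y(u,v)-Y(u',v')\|^2=\tilde O(\varepsilon n).\tag{13}$$
This applies to $X$, to $\bar X$, and to the part of $\bar X$ from any subset of marks, because their Jacobians have absolute row and column sums $\tilde O(D)$. Since $\mathbb E_\pi\|X-\bar X\|^2=\tilde O(\varepsilon n)$, the fourth bound follows. ∎

**Lemma 8.** *$\sup_{u,v}\|W\|_\infty=O(1)$.*

*Proof.* The logits sum to zero, so $f_c(x_i)\ge\log(pQ_i(c))$ and $-Q_i(c)f_c(x_i)\le1/p$. Put $\sigma_c^2=\mathbb EW_c^2$, so that $|f_c|\le2R\sigma_c$. Each class labels at most $2D$ samples. By (12),
$$R^2\sigma_c^2=\kappa\sum_i(\mathbf 1[y_i=c]-Q_i(c))f_c(x_i)\le4\kappa DR\sigma_c+\kappa D.$$
Thus $\sigma_c=O(1)$.

Condition on all weights except $u_a,v_b$. The oscillation of their conditional log-density is at most $\frac{2\kappa}R\sum_i|\langle e_{y_i}-Q_i,w\rangle|$, where the sum is over row $a$ and column $b$. This has mean $O(1)$, so it is bounded by a constant with probability at least $1/2$. Hence $\mathbb Eh(a,b)\ge\eta$ for all $a,b$.

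Taking expectations in (12) now gives $\sum_iQ_i(c)=O(D)$. Substituting back into (12) proves the claim. ∎

### A.6 Proof of Theorem 2

**Training accuracy.** We have $P_i(y_i)\ge\eta$, while the other entries of $P_i$ are $o(1)$. The average of $\epsilon_i$ tends to zero. Pinsker's inequality shows that $y_i$ is predicted for all but $o(n)$ samples.

For validation, we remove the memorization of a small block of samples and use that block as a holdout set.

**Removing a block.** Put $\zeta=(3-5d)/12$, so that $\varepsilon^3D=p^{-6\zeta+o(1)}$. Fix two disjoint blocks of $n'=\lceil\varepsilon np^\zeta\rceil$ sample indices, and put $D'=n'/p$. Each row, column and class has $O(D')$ marks from these blocks.

Call an input coordinate *heavy* if its root mean square displacement in the coupling (13) exceeds $p^{-\zeta}/D'$. There are at most $\tilde O(D'^2p^{2\zeta}/\varepsilon)\le p^{1-\zeta}$ heavy coordinates. Call a pair or mark *light* if neither of its coordinates is heavy. Only $O(\varepsilon n)=o(n')$ block marks are not light.

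For a block $B$, let $\bar X^B$ be the part of $\bar X$ from its light marks. Define
$$f^B(x)=(1-q)\mathbb E_{\nu_{\mathcal B}}[h(x)\bar X^B],\qquad\tilde f^B=f-f^B.$$
For light $x$, replacing $\nu_{\mathcal B}$ by $\pi$ changes each mark's contribution by $\tilde O(p^{-\zeta}/D')$. By (8), uniformly in $c$,
$$f^B_c(x)\ge-o(1),\qquad f^B_c(x)=o(1)\ \text{ unless }B\text{ marks class }c\text{ in the row or column of }x.\tag{14}$$

**Typical pairs.** Consider the marks in the row and column of a light pair $(a,b)$, ignoring the sample's own marks when it is a training sample. Call the pair *typical* if:

- none has class $a+b$;
- no class has both a block mark and a second mark;
- some class has a type 2 mark in both the row and the column.

The first two conditions fail with probabilities $O(D/p)$ and $O(DD'/p)=o(1)$. Conditional on the row, the number of matches in the third is binomial with mean of order $\alpha^2D^2/p\to\infty$. Thus almost all pairs, and almost all block samples, are typical.

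Fix a small $\delta>0$. Call a logit table *$\delta$-good at $(a,b)$* if the margin of $a+b$ is:

- within $\delta L$ of $(r-\frac45)L$ against all wrong classes;
- at least $(r-\frac{1+d}2-\delta)L$ against the wrong classes that label no sample outside $B$ in row $a$.

**Goodness on the block.** Almost every clean $i\in B$ is typical and has $\epsilon_i\le\varepsilon p^{\delta/2}$. For such $i$, we have $P_i(c)\asymp G_i(a_i,c)G'_i(b_i,c)/p$ for $c\ne y_i$, and
$$\big|\sqrt{Q_i(c)}-\sqrt{P_i(c)}\big|^2\le\epsilon_i=o(p^{-1/5}).$$
The last estimate uses $d<3/5$ and small $\delta$.

It follows that $Q_i(y_i)\asymp1$. The largest wrong probability has order $p^{-1/5}$, and this order is attained by a class without block marks. The classes in the second goodness condition have $P_i(c)=O(p^{-3/5})$, so they have $Q_i(c)=O(\varepsilon p^{\delta/2})$.

The two margins of $f$ are therefore $L/5+O(1)$ and at least $(\frac{1-d}2-\frac\delta2-o(1))L$. Removing the block lowers the true logit by $\ell_1+o(1)=(1-r+o(1))L$. By (14), $\tilde f^B$ is $\delta$-good at $x_i$.

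**Transfer.** We approximate $\tilde f^B$ by sampling neurons and apply PAC-Bayes, following the approach of Langford et al. (2001). Round $q$ down to a multiple $q'$ of $p^{-2}$. The posterior draws two groups independently.

- It draws $\lceil R^2L^2\rceil$ neurons with $(u,v)\sim\nu_{\mathcal B}$ and $w\sim\mathcal N(W-\bar X^B/R,I)$, and gives their average weight $R(1-q')$.
- It draws $\lceil p^\zeta\rceil$ neurons from $\mu_{\mathcal S}$, and gives their average weight $Rq'$. If $q'=0$, it draws them from $\Pi$ instead.

By Lemma 8 and $Rq=\tilde O(1)$, the sampled table is within $o(1)$ of $\tilde f^B$ in all $p^3$ entries, with probability $1-o(1)$.

The prior draws $q'$ uniformly and the second group from $\Pi$. For the first group it draws $(u,v)\sim\pi$ and $w\sim\mathcal N(\bar X^{\rm out}/R,I)$, where $\bar X^{\rm out}$ uses the marks of samples outside $B$. The prior and the definition of goodness are independent of the samples in $B$.

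The conditional means in the first group differ by $W-\bar X/R$ plus the contribution of the $O(\varepsilon n)$ marks of $B$ that are not light. Lemma 7 and (13) bound the total divergence of this group by $\tilde O(\varepsilon n)$. By Lemma 8, each neuron of the second group costs $O(p)$. The full divergence is $\tilde O(\varepsilon n+p^{1+\zeta})=o(n')$.

Apply PAC-Bayes to the event that a sample is clean and the table is not $2\delta$-good there. Cleanliness is independent of the input and has probability $1-\alpha>0$. We conclude that $\tilde f^B$ is $3\delta$-good on a $1-o(1)$ fraction of all pairs.

**Restoring the blocks.** At a typical pair, each class is unmarked by at least one of the two blocks $B_1,B_2$, and the true class is unmarked by both. By (14),
$$f_c=\max(\tilde f_c^{B_1},\tilde f_c^{B_2})+o(1),$$
and all three true logits agree up to $o(1)$. Letting $\delta\to0$ slowly proves Theorem 2. It also shows that, on almost all pairs,
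$$f_{a+b}-\max\{f_c:c\ne a+b,\ c\text{ labels no sample in row }a\}\ge\Big(r-\frac{1+d}2-o(1)\Big)L.\tag{15}$$
∎

## Appendix B: Periodicity Gap

### B.1 Proof of Lemma 2

We use Theorems 1.1 and 1.3 of Christ and Iliopoulou. Let $\Gamma$ be a compact connected abelian group with Haar probability measure, and let $\star$ denote symmetric decreasing rearrangement onto $\mathbb T$. For nonnegative functions,
$$\langle g_1*g_2,g_3\rangle_\Gamma\le\langle g_1^\star*g_2^\star,g_3^\star\rangle_{\mathbb T}.\tag{16}$$
Suppose equality holds for indicators of three sets whose measures lie in
$$\mathcal T=\{(l_1,l_2,l_3):|l_1-l_2|<l_3<\min(l_1+l_2,\,2-l_1-l_2)\}.$$
Then, up to null sets, they are preimages of arcs under one character, and the third center is the sum of the first two. The set $\mathcal T$ is open, convex and invariant under permutations.

**Upper bound on $\theta_p$.** Given $\vartheta\in(\theta_*,\theta_*+1)$, choose a profile with $\vartheta^2\|\mathfrak m\|^2>2\mathcal I$. Since $\mathcal I\ge2\|\mathfrak m\|$, it has $\|\mathfrak m\|>s_0$.

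Sample all coordinates independently, using the profile averaged over $[a/p,(a+1)/p)$ for index $a$. This law has relative entropy at most $p\mathcal I$, and $\|m\|/\sqrt p\to\|\mathfrak m\|$ in probability. Conditioning on $\mathcal S$ and applying the entropy inequality gives $\mathbb E_\pi[\mathbf 1_{\mathcal S}e^{\vartheta^2\|m\|^2/2}]\to\infty$. Thus $\limsup\theta_p\le\theta_*$.

**A limiting profile.** Take any subsequence with $\theta_p\to\vartheta$ and any events $E_p\subseteq\mathcal S$ with $\nu_p(E_p)\ge e^{-o(p)}$. It suffices to show that $\vartheta=\theta_*$ and that, along a further subsequence, $E_p$ contains a point satisfying properties 1–3.

List a dense family of pairs $(\varphi,\varphi')$ of continuous functions on $\mathbb T^{\mathbb N}\times[-1,1]$, the $j$th pair using at most the first $j$ torus coordinates. Let $p\mathcal I_p(u,v)$ be the maximum of
$$\sum_a\Big[\varphi(\mathbf ka/p,u_a)-\log\tfrac12\!\int_{-1}^1e^{\varphi(\mathbf ka/p,t)}dt\Big]+\text{the same expression for }\varphi',v,$$
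over the first $\lfloor L\rfloor$ pairs and all $\mathbf k\in\mathbb Z_p^{\lfloor L\rfloor}$. The exponential of each expression has mean 1, so $\mathbb E_\pi e^{p\mathcal I_p}\le e^{o(p)}$. Hence we can choose $(u,v)\in E_p$ with $\theta_p^2\|m\|^2/(2p)\ge\mathcal I_p-o(1)$.

For these points, let $\mathbf k=(k^{(1)},k^{(2)},\dots)$ list, in a fixed order, the frequency of the $j$th largest Fourier coefficient of $\mathbf 1[u>t]$ and of $\mathbf 1[v>t]$, for all $j$ and rational $t$. Use frequency 0 when $j>p$. Pass to a subsequence on which each integer relation among these frequencies eventually always holds or always fails modulo $p$.

For uniform $a$, the law of $\mathbf ka/p$ then converges to Haar measure on a closed subgroup $\Gamma\subseteq\mathbb T^{\mathbb N}$. Its dual is torsion-free because $p$ is prime and tends to infinity. Thus $\Gamma$ is connected.

Along a further subsequence, the laws of $(\mathbf ka/p,u_a)$ and $(\mathbf ka/p,v_a)$ converge and define a profile on $\Gamma$. The variational formula for relative entropy gives $\mathcal I\le\liminf\mathcal I_p<\infty$, so the limiting weights have no atoms.

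At integer combinations of the listed frequencies, the Fourier coefficients of the threshold functions converge to those of $F_t,F'_t$. Outside its $j$ largest coefficients, a threshold function has coefficients at most $j^{-1/2}$. Approximating (4) by Riemann sums shows that $\hat m$ converges in $\ell_2$, and $\hat u,\hat v$ converge in $\ell_\infty$, under this identification of frequencies. Consequently,
$$\|\mathfrak m\|\ge s_0,\qquad\vartheta^2\|\mathfrak m\|^2\ge2\mathcal I.$$

**Rearrangement.** The functions $F_t^\star,F_t'^\star$ remain monotone in $t$, so they define a profile on $\mathbb T$. Denote its quantities by $\mathcal I_\star,\mathfrak m_\star$.

Relative entropy is the supremum, over finite interval partitions, of sums of integrals of convex functions of $F_t-F_{t'}$. Arranging two functions in the same order minimizes the integral of any convex function of their difference. Hence $\mathcal I_\star\le\mathcal I$.

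Apply (16) with third function $\int F_t*F'_{-t}\,dt$, integrate over $t$, and use Cauchy–Schwarz. Rearrangement preserves the mean of this integral, so $\|\mathfrak m\|\le\|\mathfrak m_\star\|$. Therefore
$$\vartheta^2\|\mathfrak m\|^2\ge2\mathcal I\ge2\mathcal I_\star\ge\theta_*^2\|\mathfrak m_\star\|^2\ge\theta_*^2\|\mathfrak m\|^2.$$
Since $\vartheta\le\theta_*$, equality holds throughout and $\vartheta=\theta_*$. Moreover, $\mathfrak m_\star$ is the rearrangement of $\mathfrak m$. For almost every $t$, equality holds in (16) for almost every triple of level sets of $F_t,F'_{-t},\mathfrak m$.

**A common frequency.** The rearranged profile maximizes $\theta_*^2\|\mathfrak m\|^2/2-\mathcal I$. By convexity of the square, it also maximizes $\theta_*^2\langle\mathfrak m,\mathfrak m_\star\rangle-\mathcal I$. The density of its variable $U_x$ at $s$ is therefore proportional to
$$\exp\Big(\theta_*^2\int_{-1}^s(\mathfrak m_\star*F_{-t}'^\star)(x)\,dt\Big).$$
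Each convolution is symmetric and decreasing, so these laws are ordered by likelihood ratio. For every $t\in(-1,1)$, it follows that $F_t^\star$ is nonconstant on an interval exactly when a positive-measure set of these convolutions is. The same holds for $V_x$.

For symmetric decreasing $g$, push Lebesgue measure forward under $y\mapsto|\{g>y\}|$, and let $\Sigma(g)$ be the support in $(0,1)$. The sets $\Sigma(F_t^\star)$, $\Sigma(F_{-t}'^\star)$ and $\Sigma(\mathfrak m_\star)$ are nonempty and independent of $t$.

The convolution of centered arcs of lengths $l_1,l_2$ is strictly decreasing at $l_3/2$ when $(l_1,l_2,l_3)\in\mathcal T$. Hence the product of the three supports meets $\mathcal T$, and the intersection is closed under changing one coordinate within $\mathcal T$. Since $\mathcal T$ is open and connected, all three supports equal $(0,1)$.

The preimage of a nontrivial arc determines its character and center up to a common sign, through its largest nonconstant Fourier coefficient. Apply the equality theorem and Fubini's theorem on small boxes in $\mathcal T$. These data are locally constant almost everywhere, and hence constant. There is thus one character $\gamma$ such that, for almost every $t$,
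$$\mathfrak m=\mathfrak m_\star(\gamma-x_*),\qquad F_t=F_t^\star(\gamma-x_t),\qquad F'_{-t}=F_{-t}'^\star(\gamma-x_*+x_t).$$

**A common center.** The Fourier coefficients of $F_t$ are absolutely continuous in $t$, and the fundamental is nonzero. Thus $x_t$ is locally absolutely continuous. Differentiate these coefficients and recenter the density $-\partial_tF_t$ at $x_t$. Its even part is $-\partial_tF_t^\star$, and its odd part is nonzero whenever $dx_t/dt\ne0$. Strict convexity of $s\log s$ and $\mathcal I=\mathcal I_\star$ force $x_t$ to be constant.

The mean profiles of $u$ and $v$, and $\mathfrak m$, are therefore symmetric decreasing functions of one character, with centers that add. This gives property 2.

For an arc of length $l\in(0,1)$, we have $|\sin(j\pi l)|/j<\sin(\pi l)$ for $j\ge2$. The fundamental thus strictly dominates in every nonconstant symmetric decreasing function. In particular,
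$$s_0\le\|\mathfrak m\|\le\tfrac12\int\widehat{F_t^\star}(1)\,dt,$$
so the limiting amplitude of $u$ is at least $2s_0$, and likewise for $v$. Symmetric decreasing functions bounded by 2 with standard deviation at least $s_0$ form a compact subset of $L^2$. The dominance gap is therefore uniform, which gives property 1.

Finally, $|\widehat{\mathfrak m_\star}(j)|\le2/(\pi j)^2$ and $|1-e^{\mathrm ijx}|\le|j|\,|1-e^{\mathrm ix}|$. Parseval's identity gives property 3. ∎

### B.2 The Contribution of Structured Neurons

Define
$$\Phi(s)=\frac{\theta R}p\,\mathbb E_\nu\Big[\mathbf 1_{\mathcal S}\sum_cm_cm_{c-s}\Big].$$

**Lemma 9.** *$\Phi(0)=(r+o(1))L$, and $\Phi(s)\le(\frac{1+d}2+o(1))L$ uniformly over $s\ne0$.*

*Proof.* Put $\bar f(x)=\mathbb E_\pi[\bar Xh(x)]$ and
$$Y_c=\sum_{\text{clean }i:\,y_i+s=c}h(x_i)-\alpha_1D/3.$$
Since $\sum_cW_c=0$, we have $\sum_{\text{clean }i}f_{y_i+s}(x_i)=R\,\mathbb E_\nu\langle W,Y\rangle$.

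The function $Y$ is $O(D)$-Lipschitz, with $\mathbb E_\pi\|Y\|^2=\tilde O(n)$. By Lemma 7 and (13), the contribution of $\mathcal B$ is
$$\mathbb E_\pi\langle\bar X,Y\rangle+\tilde O(\sqrt\varepsilon\,n)=\sum_{\text{clean }i}\bar f_{y_i+s}(x_i)+o(n).$$

By Hoeffding's inequality, the tensor of clean samples is within $O(\sqrt{np})$ of its mean in cut norm. Thus $Y$ equals $\alpha_1Dm_{\cdot-s}$ plus a constant vector, up to $\ell_1$ error $O(\sqrt{np})$. Lemmas 7 and 8 and (10) show that $\mathcal S$ contributes $\alpha_1n\Phi(s)+o(n)$. Therefore
$$\Phi(s)=\frac1{\alpha_1n}\sum_{\text{clean }i}(f-\bar f)_{y_i+s}(x_i)+o(1).$$

Let $t_i=\log\sum_ce^{f_c(x_i)}$. The logits sum to zero, so $t_i=-\frac1p\sum_c\log Q_i(c)\ge L$. Also,
$$\epsilon_i\ge\sum_cP_i(c)\big(\log(P_i(c)/Q_i(c))-1\big)_+.$$
Since $P_i(c)\ge\eta/p$ and $P_i(y_i)\ge\eta$, both $t_i-L$ and $-\log Q_i(y_i)$ are $O(1+\epsilon_i)$. For regular clean $i$, $\bar f_{y_i}(x_i)=\ell_1$, and $\bar f=O(L)$ everywhere. This gives $\Phi(0)=L-\ell_1+O(1)$.

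For clean $i$ and $c\ne y_i$, we have $\bar f_c(x_i)\ge-o(1)$ and
$$Q_i(c)\le2P_i(c)+2\epsilon_i\le Ce^{\bar f_c(x_i)}(1/p+\epsilon_i).$$
Hence $(f-\bar f)_c(x_i)\le t_i+\log(1/p+\epsilon_i)+C$. Jensen's inequality gives $\Phi(s)\le L+\log\varepsilon+o(L)$. ∎

### B.3 Proof of Theorem 1

Under $\pi$, amplitude at least $\delta$ has probability $e^{-\Omega(p)}$. By Lemma 7, its $\nu_{\mathcal B}$-probability is $\tilde O(1/(\varepsilon p))=\tilde O(\varepsilon/D)=o(p/n_0)$.

Lemma 6 gives $\nu_\Lambda\le\nu_p$ on $\mathcal S$. The exceptional set of Lemma 2 therefore also has $\nu$-mass $o(p/n_0)$. Up to this mass, neurons in $\mathcal B$ have amplitude below $\delta$ and neurons in $\mathcal S$ are structured. This proves part 1.

On $\mathcal S$, we have $s_0^2\le\|m\|^2/p\le1$. Part 2 follows from Lemma 9 and $L/R=2\theta_*p/(9n_0)$.

Finally, let $\tau>1$. Then $q\asymp1/D$, so Lemma 7 and (10) give $\mathbb E_{\nu_{\mathcal S}}\|W-\theta m\|^2=o(p)$. The Gaussian vector $w-W$ has all Fourier coefficients $o(1)$ with probability $1-o(1)$. Thus $\max_k|\hat w(k)-\theta\hat m(k)|\to0$ in $\mu_{\mathcal S}$-probability. Lemma 2, applied with $\delta/2$, proves part 3. ∎

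## Appendix C: Proof of Theorem 3

The assumption $\tau>2/(1-d)$ is equivalent to $r>(1+d)/2$.

**Blind extraction.** The true class labels a sample in row $a$ for only an $O(D/p)$ fraction of pairs. On almost all other pairs, (15) shows that it wins.

**Fourier extraction.** Put $s=c-a-b$. As in the Sq→Cos calculation of Swaroop (2026), averaging over the two phase shifts gives a neuron the contribution
$$\frac1{2\pi^2}\iint_{[-\pi/2,\pi/2]^2}\cos(t+t'+\omega)\,dt\,dt'=\frac2{\pi^2}\cos\omega,\qquad\omega=\frac{2\pi ks}p+\phi_a+\phi_b-\phi_{\rm out}.$$
By Theorem 1, the extracted logit is $\frac2{\pi^2}\mathbb E\cos(2\pi ks/p)+o(1)$, uniformly in $s$, where the expectation is over structured neurons.

For $s\ne0$, Lemma 9 gives
$$\frac{\theta Rq}{2p}\,\mathbb E_{\nu_{\mathcal S}}\|m_{\cdot+s}-m\|^2=\Phi(0)-\Phi(s)\ge\eta L.$$
We have $Rq=O(L)$. Lemma 2(3), with $\delta$ small enough, therefore yields $\mathbb E[1-\cos(2\pi ks/p)]\ge\eta$ for every $s\ne0$. The class $c=a+b$ thus wins by a constant margin on every pair. ∎
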